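# Minimal Signal Strength for Ultra High-dimensional Multivariate Variable Selection under Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors are known to select the nonzero rows of a sparse coefficient matrix when these rows are long and the prior is flat around them. We determine, up to constants, how long the rows must be. There are $n$ observations, $p$ regressors, $q=O(\log p)$ responses and at most $s$ nonzero rows, with $s\log p+(s+q)q\log n=o(n)$. Designs are bounded and satisfy a sparse eigenvalue condition. Under the prior, the rows are independent and spherically symmetric after scaling by the unknown covariance matrix.

Measure the signal by $n$ times the smallest squared length of a nonzero row, and require the posterior to recover the support and the covariance for every such design. For the horseshoe and other polynomial-tailed priors with the global parameter of Zhang and Ghosh, the signal needed has order $\log p+sq^2/\log p$. For the best sparse choice of global parameter it is $\log p+q\sqrt s$, provided $s^{3/2}q=o(n)$. For the best sparse prior of any radial shape it is $\log p+q\log s$. The information-theoretic order is $\log p$. Hence no sparse prior of this form is rate optimal when $q$ has order $\log p$ and $s\to\infty$.

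## 1. Introduction

In a regression with several responses and a very large number of regressors, a basic task is to identify the regressors that affect at least one response. A selection method is judged by the weakest signals that it can handle. For $s$ active regressors among $p$, and $q=O(\log p)$ responses, the benchmark is a row length of order $\sqrt{\log p/n}$.

Among frequentist methods, exhaustive search attains this benchmark under a sparse eigenvalue condition; see Wainwright (2009) for one response. The lasso also needs an irrepresentable condition (Zhao and Yu, 2006). Obozinski et al. (2011) showed that the multivariate group lasso is governed by a spectral norm built from the directions of the nonzero rows. Van de Geer et al. (2010) showed that the adaptive lasso needs a weighted irrepresentable condition, and related it to the harmonic mean of the squared coefficients.

On the Bayesian side, selection consistency of spike-and-slab priors was proved by Narisetty and He (2014) and Castillo et al. (2015), and for several responses by Ning et al. (2020). These results use diffuse slabs. For global-local priors, Tang et al. (2018) and Paul et al. (2023) treated orthogonal and block-orthogonal designs, and Song and Liang (2017) treated general designs.

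Our starting point is Zhang and Ghosh (2019). They carried the theory of Song and Liang over to the multivariate model with shrinkage priors (MBSP) of Bai and Ghosh (2018), with unknown covariance. Their selection theorem asks every nonzero row to be as long as the contraction rate of the whole matrix, which is at least $\sqrt{s\log p/n}$. It also imposes a flatness condition, which for the horseshoe raises the required length to at least $\sqrt{s^3q^2/(n\log p)}$. One might expect a better proof to bring this down to the benchmark.

We show that this is not so, and find how far the theorem can be improved. All results hold in the setting of Section 2, which has bounded designs with a sparse eigenvalue condition, $q=O(\log p)$, and priors with independent, spherically symmetric standardized rows. For polynomial-tailed priors tuned as in Zhang and Ghosh, the correct length is
$$\sqrt{(\log p+sq^2/\log p)/n}.$$
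At the edge $q\simeq\log p$ of their regime, the length $\sqrt{s\log p/n}$ is therefore necessary. Changing the global parameter or the shape of the prior helps, but an extra term $q\log s$ survives for every sparse prior of this form whose posterior also recovers the covariance. To our knowledge, the lower bounds for these priors and the matching upper bounds are new.

Section 2 gives sufficient conditions for selection and the lower bound for all sparse priors. Section 3 treats polynomial-tailed priors. Section 4 collects the thresholds, and Section 5 concludes. Proofs are in the Appendix.

## 2. Variable Selection under General Priors

### 2.1 Problem Setting

Consider the model
$$Y=XB+\varepsilon\Sigma^{1/2},\tag{1}$$
where $X$ is $n\times p$, $B$ is $p\times q$, and $\varepsilon$ has independent standard normal entries. Let $W=X/\sqrt n$, and let $\theta_j$ be the $j$th row of $\Theta=\sqrt n\,B\Sigma^{-1/2}$. The prior is
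$$\theta_1,\dots,\theta_p\mid\Sigma\ \overset{iid}{\sim}\ G,\qquad \Sigma\sim\mathcal{IW}_q(\nu,\Phi),\tag{2}$$
where $G$ is a spherically symmetric law on $\mathbb R^q$. All quantities may depend on $n$.

We use the selection rule of Zhang and Ghosh,
$$S_n=\{j:|\theta_j|>\alpha\},$$
where $\alpha$ is $\sqrt n$ times their cut-off $a_n$. Put $w(G)=G(|x|>\alpha)$. We call the prior *sparse* if $w(G)\to0$.

The true parameters are $B_0$ and $\Sigma_0$, and $S_0$ indexes the nonzero rows of $B_0$. Let $\Theta_0$ be the $|S_0|\times q$ matrix with rows $\theta_{0j}=\sqrt nB_{0j}\Sigma_0^{-1/2}$, $j\in S_0$. Write $t_j=|\theta_{0j}|$ and $t_{\min}=\min_{j\in S_0}t_j$. The posterior is *consistent for* $(S_0,\Sigma_0)$ if, for every $\delta>0$,
$$\Pi(S_n=S_0,\ \|\Sigma-\Sigma_0\|\le\delta\mid Y)\to1\quad\text{in probability}.$$

### 2.2 Notations

We write $a\lesssim b$ for $a=O(b)$, $a\prec b$ for $a=o(b)$, and $a\simeq b$ when $a\lesssim b\lesssim a$. The letters $c,C$ denote positive constants that may change from line to line.

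Vectors in $\mathbb R^q$ are rows, and $|x|$ is the Euclidean norm. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. The projection on the span of the columns $X_S$ is $H_S$. A radial function and its profile share the same symbol.

### 2.3 Conditions for Selection Consistency

**Assumption 1** (Dimensions and cut-off). We have $p\to\infty$, $1\le s<p$, $q\lesssim\log p$ and $p^{-C}\le\alpha\prec\sqrt{\log p}/p$. For some integer sequence $\bar p$,
$$n\epsilon_n^2:=s\log p+(s+q)q\log n\ \prec\ \bar p\log p\ \prec\ n.$$

**Assumption 2** (Design). We have $|X_{ij}|\le1$, and $\lambda_{\min}(X_S^TX_S)\ge n\lambda_0$ whenever $|S|\le\bar p$. Here $\lambda_0\in(0,1/30]$ is fixed.

**Assumption 3** (Parameters). We have $1\le|S_0|\le s$ and $\max_jt_j\le n^{C_0}$ for a fixed $C_0\ge1$. The eigenvalues of $\Sigma_0$ and $\Phi$ lie in a fixed interval $[b_1,b_2]\subset(0,\infty)$, and $q\le\nu\lesssim q$.

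**Remark 2.1.** Up to constants, $\epsilon_n$ is the contraction rate of Zhang and Ghosh. They state the eigenvalue condition with $\bar p\succ s$, while their tests use models whose size has order $n\epsilon_n^2/\log p$. Assumption 1 makes room for such models. For fixed $q$ and $p\ge n$ the two conditions agree. The restriction $\lambda_0\le1/30$ matters only for the lower bounds.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $L=L_n$ satisfy $L\gtrsim\log p$, $sL\prec n$ and*
$$w(G)\le p^{-1}e^{-uL}\quad\text{for a fixed }u>0.\tag{3}$$
*Suppose that, for each $j\in S_0$, $G$ has a density $e^{-\psi(|x|)}$ on $\{|x|\ge t_j/4\}$, where $\psi$ is twice continuously differentiable, $\psi(2t_j)\le C(L+q\log n)$, and*
$$0\le\psi'(t)\le\omega_jt,\qquad\psi''(t)\ge-\omega_j\qquad(t\ge t_j/4).\tag{4}$$
*Let $\Omega=\operatorname{diag}(\omega_j)$. There is a constant $M$, depending only on the constants above, such that the posterior is consistent for $(S_0,\Sigma_0)$ whenever*
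$$t_j^2\ge M\max\{L,\psi(t_j/2)\}\ \text{ for all }j\in S_0,\qquad\|\Omega\Theta_0\|^2\le L/M.\tag{5}$$

**Remark 2.2.** The first part of (5) says that each true row pays for its own prior cost. The second part replaces flatness. The rows of $\Omega\Theta_0$ bound the pull of the prior on the true rows, and its spectral norm bounds the part of this pull that one false regressor can absorb. Any $u>0$ is allowed, whereas the earlier selection theorems need $u>1$.

The proof caps the prior density near the origin, which makes the posterior of the true rows strongly log-concave. False rows act on this measure by a translation of low rank. Its effect is controlled by the duality of the spectral and nuclear norms.

### 2.4 A Lower Bound for All Sparse Priors

The two parts of (5) compete, since a prior with a weak pull must be spread over a large volume of $\mathbb R^q$. The next theorem shows that no choice of $G$ avoids this conflict.

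**Theorem 2.** *Let Assumption 1 hold with $q\to\infty$ and $s\to\infty$. Let $\Sigma_0$ be as in Assumption 3, and let $0<w_n\to0$. There are constants $c,\delta_0>0$, and $X$, $B_0$ satisfying Assumptions 2 and 3 with*
$$t_{\min}^2\ge c\,q\log s,$$
*such that, with probability tending to one,*
$$\Pi(S_n=S_0\mid Y,\Sigma,G)\le2\sqrt{w_n}\tag{6}$$
*simultaneously for all $\Sigma$ with $\|\Sigma-\Sigma_0\|\le\delta_0$ and all spherically symmetric $G$ with $w(G)\le w_n$.*

**Remark 2.3.** No smoothness or monotonicity is assumed, so spike-and-slab and nonlocal priors are included. Since (6) is uniform, $G$ may have a hyperprior on this class or may be chosen from it after seeing the data. The prior on $\Sigma$ is arbitrary, and $\Sigma$ may be known.

In the example, the true regressors are orthogonal and one false regressor, the *decoy*, is equally correlated with all of them. Designs of this kind are standard in work on irrepresentable conditions (Zhao and Yu, 2006; van de Geer et al., 2010). The true rows are parallel, and their lengths form an arithmetic progression. The total pull of the prior then telescopes, and a volume bound shows that it is large for every $G$. Convexity finally shows that a prior which accepts the shortest true row must also accept the decoy.

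## 3. Extended MBSP Model with Polynomial Tails

The extended MBSP model takes
$$B_j\mid\xi_j,\Sigma\overset{ind}{\sim}\mathcal N_q(0,\tau\xi_j\Sigma),\qquad\xi_j\overset{iid}{\sim}\pi.\tag{7}$$
We assume that the fixed density $\pi$ is regularly varying at infinity with index $-1-a$, where $a>0$. This covers every prior listed by Zhang and Ghosh: Student's $t$, TPBN, horseshoe, NEG, GDP, HIB and horseshoe+. In this section $L=\log\{1/(n\tau)\}$. Their choice of $\tau$ satisfies
$$w(G)\le p^{-1-u}\quad\text{for a fixed }u>0,\tag{8}$$
together with $L\lesssim\log p$.

Let $F$ be the $|S_0|\times q$ matrix with rows
$$F_j=q\,\theta_{0j}/t_j^2.$$
For sufficiently long rows, its spectral norm decides whether selection works for every design.

**Theorem 3.** *Consider the prior (7), and let Assumptions 1 and 3, condition (8) and $sL\prec n$ hold. There are constants $M,c>0$ such that the following hold whenever $t_{\min}^2\ge ML$.*

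*(i) If $\|F\|^2\le L/M$, the posterior is consistent for $(S_0,\Sigma_0)$ for every design satisfying Assumption 2.*

*(ii) If $\|F\|^2\ge ML$, there are a design satisfying Assumption 2 and an index $j^*\notin S_0$ such that*
$$\Pi(|\theta_{j^*}|\ge c\|F\|\mid Y)\to1\quad\text{in probability}.$$
*In particular $\Pi(S_n=S_0\mid Y)\to0$. If also $\|F\|\succ t_{\min}$, then $|\theta_{j^*}|>\min_{j\in S_0}|\theta_j|$ with posterior probability tending to one, so no other cut-off recovers $S_0$.*

**Remark 3.1.** We always have $\|F\|^2\le sq^2/t_{\min}^2$, with equality for $s$ equal rows. For $L\simeq\log p$, part (i) therefore needs only $t_{\min}^2\ge C(\log p+sq^2/\log p)$. The minimal signal condition of Zhang and Ghosh implies this. Under Assumptions 1–3, their flatness condition can thus be deleted for these priors. For a density proportional to $|x|^{-q-2a}$, that condition reads $sq\sqrt n\epsilon_n/t_{\min}\prec\log p$, and it forces $t_{\min}^2\succ s^3q^2/\log p$.

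**Remark 3.2.** Take $q\simeq L\simeq\log p$, and $s\to\infty$ equal rows with $t_j^2=ML$. By part (ii), one false row of $B$ has posterior length at least $c\sqrt{s\log p/n}$. This exceeds the true length of each nonzero row by a factor of order $\sqrt s$. So the term $\sqrt{s\log p/n}$ in $\epsilon_n$ cannot be improved for these priors, even if the Frobenius norm is replaced by the maximum row length.

**Remark 3.3.** The failure also occurs for $q=1$ and $L\simeq\log p$. If $s\succ\log^2p$, no condition of the form $\min_{j\in S_0}|B_{0j}|\ge C\sqrt{\log p/n}$ guarantees selection by the horseshoe.

A smaller $\tau$ keeps out the decoy but also rejects weak true rows. The next theorem limits what tuning can achieve.

**Theorem 4.** *Let Assumption 1 hold with $s\to\infty$. Let $\Sigma_0$ be as in Assumption 3, and let $0<w_n\to0$. There are constants $c,\delta_0>0$, and $X$, $B_0$ satisfying Assumptions 2 and 3 with $t_{\min}^2\ge c\,q\sqrt s$, such that the following holds. With probability tending to one, (6) is true for all $\|\Sigma-\Sigma_0\|\le\delta_0$ and all $\tau$ for which the prior (7) has $w(G)\le w_n$.*

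## 4. Selection Thresholds

Fix sequences as in Assumption 1. A prior *succeeds at level* $\rho_n$ if its posterior is consistent for $(S_0,\Sigma_0)$ along every sequence $(X,B_0,\Sigma_0)$ that satisfies Assumptions 2 and 3 and $t_{\min}^2\ge\rho_n$. For an estimator $\hat S$, success means $P(\hat S=S_0)\to1$ along these sequences. A class of methods has *threshold* $\rho_n^*$ if some member succeeds at level $C\rho_n^*$, and every successful level of every member satisfies $\rho_n\gtrsim\rho_n^*$.

**Corollary 1.** *Under Assumption 1, the thresholds are those of Table 1. The upper bound in row (c) also assumes $s^{3/2}q\prec n$.*

Table 1: Thresholds for $t_{\min}^2$.

| | Class | Threshold | Ratio to $\log p$ if $q\simeq\log p$, $s\ge2$ |
|---|---|---|---|
| (a) | All estimators | $\log p$ | $1$ |
| (b) | All sparse priors (2) | $\log p+q\log s$ | $\log s$ |
| (c) | Sparse priors (7) with a given $\pi$ | $\log p+q\sqrt s$ | $\sqrt s$ |
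| (d) | Any one prior (7) with (8) and $L\lesssim\log p$ | $\log p+sq^2/\log p$ | $s$ |

**Remark 4.1.** Row (a) is the standard benchmark and is included for comparison. Row (b) is attained by a multivariate Cauchy slab whose scale has order $\sqrt{sq}$. Row (c) is attained by $n\tau=\exp(-C\log p-q\sqrt s)$. Both choices use the bound $s$.

## 5. Conclusion and Future Work

A heavy tail makes the shrinkage of each true row small, but a single correlated regressor can collect the shrinkage of all the rows. Within our assumptions, this effect determines the signal strength needed for selection. It grows with the number of responses, and it cannot be removed within the sparse priors (2).

We have not identified the constants in the thresholds, and we have not treated $q\succ\log p$. Theorem 2 also leaves open the behavior of priors that are not sparse or not spherically symmetric, and of priors that couple the rows through the design.

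## Appendix

Inequalities are asserted for large $n$. Multiplying $Y$ on the right by $\Sigma_0^{-1/2}$ changes $\Theta$ by an orthogonal right factor that depends only on $\Sigma$. It replaces $\Phi$ by another matrix with eigenvalues bounded above and below. By spherical symmetry we may therefore take $\Sigma_0=I$. Put $Q=\Sigma^{-1/2}$. Given $\Sigma$, the posterior of $\Theta$ is proportional to
$$\exp\{-\tfrac12\|YQ-W\Theta\|_F^2\}\,G^{\otimes p}(d\Theta).$$

Define the radial functions
$$\Lambda(z)=\int e^{\langle z,x\rangle-|x|^2/2}\,G(dx),\qquad\varphi=\log\Lambda,\qquad\ell(z)=|z|^2/2-\varphi(z).$$
The function $\varphi$ is smooth, convex and nondecreasing in $|z|$.

We use the following known facts.

* **(F1)** $P(\chi_k^2\ge2k+3x)\le e^{-x}$ (Laurent and Massart, 2000). For $k\ge q$, the singular values of a $k\times q$ standard normal matrix are within $\sqrt q+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).
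* **(F2)** Call a density $e^{-V}$ *$\lambda$-log-concave* if $V-\lambda|x|^2/2$ is convex. Under such a law, a $b$-Lipschitz function $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{b^2/(2\lambda)}$, and hence $\operatorname{Var}f\le b^2/\lambda$ (Bobkov and Ledoux, 2000).
* **(F3)** For independent random signs $\sigma_j$, 1-Lipschitz functions $f_j$ with $f_j(0)=0$, and a bounded set $\mathcal T$, we have $\mathbb E\sup_{x\in\mathcal T}|\sum\sigma_jf_j(x_j)|\le2\,\mathbb E\sup_{x\in\mathcal T}|\sum\sigma_jx_j|$ (Ledoux and Talagrand, 1991, Theorem 4.12).
* **(F4)** If $\bar p\log p\prec k$, there is a $k\times p$ sign matrix in which any $\bar p$ or fewer columns have Gram eigenvalues in $[k/2,2k]$ (Baraniuk et al., 2008).
* **(F5)** If $\pi$ is regularly varying with index $-1-a$, then for all large $x$ and $x/y$, the ratio $\pi(x/y)/\pi(x)$ lies between $\frac12\min(y^{1+a/2},y^{1+2a})$ and $2\max(y^{1+a/2},y^{1+2a})$ (Bingham et al., 1987, Theorem 1.5.6).

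### Proof of Theorem 1

Put $\eta=M^{-1/2}$, which will be taken small. The constants $c,C$ do not depend on $\eta$. By Lemma 1, it suffices to bound $\Pi(S_n\ne S_0,\,|S_n|\le\bar p/2\mid Y,\Sigma)$ uniformly over $\|Q-I\|\le\eta$.

By (5), $\omega_jt_j\le\eta\sqrt L$ and $t_j\ge\sqrt L/\eta$. Therefore
$$\|\Omega\|\le\eta^2,\qquad\|\Omega\|_F\le\sqrt q\,\|\Omega\Theta_0\|/t_{\min}\le\eta^2\sqrt q.\tag{9}$$

**Part I: Decomposition of the likelihood.** Let $U$ and $\Gamma$ hold the rows of $\Theta$ inside and outside $S_0$, and split $W=(W_1,W_2)$ accordingly. Define
$$A=W_1^TW_1,\quad P=I-H_{S_0},\quad N=A^{-1}W_1^T\varepsilon,\quad\hat U=(\Theta_0+N)Q,\quad\Delta=-A^{-1}W_1^TW_2\Gamma.$$
The likelihood is proportional to
$$\mathcal L(U,\Gamma)=\exp\{-\tfrac12\|W_1(U-\hat U-\Delta)\|_F^2+\mathcal R(\Gamma)\},$$
where $\mathcal R(\Gamma)=\langle\varepsilon Q,PW_2\Gamma\rangle-\frac12\|PW_2\Gamma\|_F^2$.

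We work on the event that
$$\max_j|N_j|\le C\sqrt L,\qquad\|\Omega N\|\le C\eta^2\sqrt L,\qquad\|(H_{S_0\cup T}-H_{S_0})\varepsilon\|_F^2\le C|T|L\ \text{ for all }T.\tag{10}$$
Its probability tends to one. The first and last bounds follow from (F1) and a union bound, since $q+\log p\lesssim L$. The middle one follows from Lemma 2, (9) and (F2).

**Part II: A log-concave substitute.** Let
$$V(U)=\sum_{j\in S_0}\psi(\max\{|U_j|,t_j/4\}).$$
Let $\mu$ be the probability measure with density $J^{-1}\exp\{-V(U)-\frac12\|W_1(U-\hat U)\|_F^2\}$, and let $\bar U$ be its mean.

By (4) and (9), the function $t\mapsto\psi(\max\{t,t_j/4\})+\eta^2t^2/2$ is nondecreasing and convex. Hence $\mu$ is $(\lambda_0/2)$-log-concave. Also, almost everywhere,
$$\nabla V(U)=D(U)\Omega U,\tag{11}$$
where $D(U)$ is diagonal with entries in $[0,1]$.

Integration by parts gives $A(\bar U-\hat U)=-\mathbb E_\mu\nabla V$, so $\|\bar U-\hat U\|\le\mathbb E_\mu\|\Omega U\|/\lambda_0$. By (5), (9), (10) and Lemma 2,
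$$\mathbb E_\mu\|\Omega U\|\le\|\Omega\hat U\|+\eta^2\|\bar U-\hat U\|+\mathbb E_\mu\|\Omega(U-\bar U)\|\le C\eta\sqrt L+\frac{\eta^2}{\lambda_0}\mathbb E_\mu\|\Omega U\|.$$
It follows that
$$\mathbb E_\mu\|\Omega U\|\le C\eta\sqrt L,\qquad|\bar U_j-\theta_{0j}|\le\eta t_j+C\sqrt L\le t_j/8.\tag{12}$$

**Part III: Integration over the true rows.** For $K\subseteq S_0$ put $t_K^2=\sum_{j\in K}t_j^2$. Let $I_K(\Gamma)$ be the prior integral of $\mathcal L(U,\Gamma)$ over those $U$ for which $\{j:|U_j|\le t_j/4\}=K$. We claim that, for every $\Gamma$,
$$I_K(\Gamma)\le J\exp\{\mathcal R(\Gamma)+C\eta\sqrt L\|\Delta\|_*+C\eta\|\Delta\|_F^2-\eta t_K^2/8\}.\tag{13}$$

*Step 1.* Let $\zeta$ have independent uniform $[-1,1]$ entries in the rows $K$, and zeros elsewhere. The columns of $W$ have norm at most one, so Jensen's inequality gives
$$\mathcal L(U,\Gamma)\le e^{q|K|/6}\,\mathbb E_\zeta\mathcal L(U+\zeta,\Gamma).$$
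Restrict $G$ to $\{|x|\le t_j/4\}$ and convolve it with the law of $\zeta_j$. The result has density at most $2^{-q}$ and is supported in $\{|x|\le t_j/2\}$, because $\sqrt q\le t_j/4$. On this ball the $j$th summand of $V$ is at most $\psi(t_j/2)\le\eta^2t_j^2$. Since $e^{1/6}<2$, a translation of $U$ by $\Delta$ gives
$$I_K(\Gamma)\le Je^{\mathcal R(\Gamma)+\eta^2t_K^2}\,\mathbb E_\mu\big[e^{V(U)-V(U+\Delta)}\,1\{|U_j+\Delta_j|\le t_j/2\ \text{for }j\in K\}\big].\tag{14}$$

*Step 2.* Integrate (11) along the segment from $U$ to $U+\Delta$, and drop the nonpositive term that is quadratic in $\Delta$. This gives
$$V(U)-V(U+\Delta)\le f_1(U):=\sum_j\omega_j|\langle U_j,\Delta_j\rangle|\le\|\Omega U\|\,\|\Delta\|_*.$$
The last inequality holds because $f_1(U)=\langle D'\Omega U,\Delta\rangle$ for a diagonal sign matrix $D'$. The function $f_1$ is $\eta^2\|\Delta\|_F$-Lipschitz.

*Step 3.* Let $f_2(U)=\sum_{j\in K}\langle\theta_{0j},\bar U_j-U_j\rangle$. It has mean zero and is $t_K$-Lipschitz. On the event in (14), the bound (12) gives
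$$f_2(U)\ge\tfrac78t_K^2-\tfrac12t_K^2-t_K\|\Delta\|_F\ge t_K^2/4-2\|\Delta\|_F^2.$$
So the indicator is at most $\exp\{\eta(f_2-t_K^2/4+2\|\Delta\|_F^2)\}$. Apply (F2) to $f_1+\eta f_2$ and use (12). The coefficient of $t_K^2$ in the resulting exponent is at most $C\eta^2-\eta/4\le-\eta/8$. This proves (13).

For small $\eta$ we also have
$$\sum_{K\ne\emptyset}e^{-\eta t_K^2/8}\le(1+e^{-L/(8\eta)})^s-1\le e^{-L}.\tag{15}$$

**Part IV: Integration over the false rows.** We first bound the normalizing constant of the posterior from below. By (12) and (F2), $\mu(|U_j|\le t_j/4)\le e^{-ct_j^2}\le p^{-2}$, so $I_\emptyset(0)\ge J(1-1/p)$. Restrict every row of $\Gamma$ to $\{|x|\le\alpha\}$. Under the restricted prior these rows are independent and centered. By Jensen's inequality, the normalizing constant is at least
$$\{1-w(G)\}^pe^{-p\alpha^2/2}I_\emptyset(0)\ge J/2.\tag{16}$$

Now let $T=\{j\notin S_0:|\Gamma_j|>\alpha\}$, with $|T|\le\bar p/2$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ holds the rows in $T$, and split $\Delta=\Delta'+\Delta''$ accordingly. Put
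$$x=\langle\varepsilon,PW_2\Gamma'\rangle,\qquad y=\|PW_2\Gamma'\|_F.$$

Since $PW_2\Gamma'=W_1\Delta'+W_2\Gamma'$, Assumption 2 gives $\|\Delta'\|_F\le Cy$. The rank of $\Delta'$ is at most $|T|$, so $\|\Delta'\|_*\le C\sqrt{|T|}\,y$. By (10),
$$|x|\le C\sqrt{|T|L}\,y,\qquad|\langle\varepsilon(Q-I),PW_2\Gamma'\rangle|\le C\eta\sqrt{|T|L}\,y.$$
Summing over the remaining rows one at a time gives
$$\|PW_2\Gamma''\|_F+\|\Delta''\|_*\le Cp\alpha=o(\sqrt L),\qquad|\langle\varepsilon Q,PW_2\Gamma''\rangle|\le Cp\alpha\sqrt L=o(L).$$

The first three terms in the exponent of (13) therefore add up to at most
$$x-y^2/2+C_1\eta(y^2+|T|L)+o(L).$$
Let $b=1-4C_1\eta\in(0,1)$. Since $(1-b^2)/2\ge2C_1\eta$,
$$x-y^2/2+C_1\eta y^2\le bx-b^2y^2/2+C_1\eta(4x-y^2)\le bx-b^2y^2/2+C\eta|T|L.$$

If $S_n\ne S_0$, then $K$ or $T$ is nonempty. By (13), (15) and (16),
$$\Pi(S_n\ne S_0,\,|S_n|\le\bar p/2\mid Y,\Sigma)\le e^{o(L)}(e^{-L}+\Xi),$$
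where
$$\Xi=\sum_{T\ne\emptyset}e^{C\eta|T|L}\int e^{bx-b^2y^2/2}\prod_{j\in T}1\{|\Gamma_j|>\alpha\}\,G(d\Gamma_j).$$
The variable $\Xi$ does not depend on $\Sigma$. For fixed $\Gamma'$ we have $x\sim\mathcal N(0,y^2)$. Hence (3) gives $\mathbb E\Xi\le\sum_{k\ge1}e^{-(u-C\eta)kL}\le2e^{-uL/2}$. Markov's inequality completes the proof. ∎

### Designs for the lower bounds

Let $m$ be the power of two in $(n/8,n/4]$. Split the observations into blocks of sizes $m$, $m$ and $n-2m$. Take orthogonal vectors $h_j\in\{\pm1\}^m$, $j\in S_0$, a vector $g\in\{\pm1\}^m$, and an index $j^*\notin S_0$. Define the columns
$$X_j=(h_j,0,0)\quad(j\in S_0),\qquad X_{j^*}=2^{-1/2}(g,\mathbf 1,0).$$
The remaining columns are supported on the third block and are supplied by (F4).

Put $c_j=2^{-1/2}\langle g,h_j\rangle/m$, so that $\sum c_j^2\le1/2$. The Gram matrix of the columns in $S_0\cup\{j^*\}$ has smallest eigenvalue at least $m(1-2^{-1/2})>n/30$. Thus Assumption 2 holds. We use two choices of $(h_j)$ and $g$.

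* **Design A.** Let $|S_0|=4^k$. The $k$th Kronecker power of $\mathbf 1\mathbf 1^T-2I_4$ is a Hadamard matrix with column sums $2^k$. Stack $m/4^k$ copies to obtain the $h_j$, and take $g=\mathbf 1$. Then $c_j=(2|S_0|)^{-1/2}$ for all $j$.
* **Design B.** Let $(y_j)_{j\in S_0}$ be a unit vector, and start from columns $h_j$ of a Hadamard matrix. For random signs $\sigma_j$, each entry of $\sum\sigma_jy_jh_j$ has second moment one and fourth moment at most three. By Hölder's inequality its mean absolute value is at least $3^{-1/2}$. Fix signs for which the $\ell_1$ norm is at least $m/\sqrt3$, and let $g$ be the sign vector of the sum. After changing the signs of some $h_j$, we have $c_jy_j\ge0$ for all $j$ and $\sum c_jy_j\ge6^{-1/2}$.

For these designs we replace $\sqrt n$ by $\sqrt m$ in the definitions of $W$ and $\Theta$, and rescale $G$ and $\alpha$ to match. This leaves $S_n$ and $w(G)$ unchanged. It changes $t_j$ and $F$ by bounded factors, and $L$ by a bounded amount.

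For $j\in S_0$ let $N_j=W_j^T\varepsilon$, and let $N_*=(W_{j^*}-\sum c_jW_j)^T\varepsilon$. These vectors are independent, with $N_j\sim\mathcal N_q(0,I)$ and $N_*\sim\mathcal N_q(0,(1-\sum c_j^2)I)$. Define
$$z_j=(\theta_{0j}+N_j)Q,\qquad\mathcal D=N_*Q+\sum_{j\in S_0}c_j\nabla\ell(z_j).\tag{17}$$
Lemma 3 shows that selection fails when $|\mathcal D|$ is large.

### Proof of Theorem 2

Replace $s$ by the largest power of four not exceeding it, and use Design A with $S_0=\{1,\dots,s\}$. Let $e_1$ be the first coordinate vector, and put
$$t^2=\frac{q\log s}{200},\quad R=\sqrt q\,s^{1/8},\quad d=\frac qR,\quad t_j=t+\frac{(j-1)R}s,\quad\theta_{0j}=t_je_1.$$
Then $d\prec t\prec R$ and $R^2/d=d\sqrt s$. Choose $\delta_0$ so that $\|Q-I\|\le\delta:=1/300$.

Since $t^2\succ q+\log s$, the event $\mathcal E$ that all $|N_j|$ and $|N_*|$ are at most $t/4$ has probability tending to one. Conditionally on $\mathcal E$, the $N_j$ remain independent and identically distributed.

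**Part I: Bounds valid for every $G$.** We have $\Lambda(0)\ge(1-w_n)e^{-\alpha^2/2}\ge1/2$, so $-\log2\le\varphi(\rho)\le\rho^2/2$. By convexity,
$$0\le\varphi'(\rho)\le\{\varphi(2\rho)-\varphi(\rho)\}/\rho\le3\rho\qquad(\rho\ge1).$$
Since $\ell''=1-\varphi''$, it follows that
$$\ell(\rho)\le\rho^2/2+1,\qquad\ell'(0)=0,\qquad\int_0^{2R}|\ell''|\le8R.\tag{18}$$

For $|z|=\rho$ we have $e^{-\ell(\rho)}=\int e^{-|z-x|^2/2}G(dx)$. Average this over $z$ uniform on the sphere. For fixed $x\ne0$, the squared distance from $z$ to the line $\mathbb Rx$ is $\rho^2$ times a $\mathrm{Beta}(k,1/2)$ variable, where $k=(q-1)/2$. This variable is stochastically larger than $\mathrm{Beta}(k,1)$. For $x=0$ the distance $|z-x|$ is larger still. Hence
$$e^{-\ell(\rho)}\le\int_0^\infty e^{-\rho^2y/2}ky^{k-1}dy=\Gamma(k+1)(2/\rho^2)^k\le(q/\rho^2)^k,$$
that is,
$$\ell(\rho)\ge(q-1)\log(\rho/\sqrt q).\tag{19}$$

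**Part II: Reduction to difference quotients.** Work on $\mathcal E$. Put $e=e_1Q/|e_1Q|$ and $v=eQ$. Then $v$ belongs to $\mathcal V=\{v:|v|\le5/4,\ v_1\ge3/4\}$, and
$$x_j:=\langle z_j,e\rangle=\langle t_je_1+N_j,v\rangle\ge t_j/3.$$

Let $n_j$ be the length of the component of $N_j$ orthogonal to $e_1$. The distance from $z_j$ to the line $\mathbb Re$ equals $\min_{a\in\mathbb R}|(N_j-ae_1)Q|$, so it lies between $(1-\delta)n_j$ and $(1+\delta)n_j$. Put $b_j=(1+\delta)^2n_j^2$ and $\rho_j=(x_j^2+b_j)^{1/2}$. Then
$$1\le\rho_j/|z_j|\le1+2\delta n_j^2/x_j^2.$$
As $\varphi'$ is nondecreasing and $\varphi'(\rho_j)\le3\rho_j$,
$$\langle\nabla\varphi(z_j),e\rangle=\varphi'(|z_j|)\frac{x_j}{|z_j|}\le\varphi'(\rho_j)\frac{x_j}{\rho_j}+18\delta\frac{n_j^2}{t_j}.$$

The first term on the right is the derivative at $x_j$ of the convex function $x\mapsto\varphi(\sqrt{x^2+b_j})$. Bound it by the forward difference quotient with step $d$. This gives
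$$\langle\nabla\ell(z_j),e\rangle\ge D(x_j,b_j)-\frac d2-18\delta\frac{n_j^2}{t_j},\tag{20}$$
where
$$D(x,b)=\frac{\ell(\sqrt{(x+d)^2+b})-\ell(\sqrt{x^2+b})}d.$$
The term $D(x_j,b_j)$ depends on $Q$ only through $v$. For $v\in\mathcal V$, all radii that occur are at most $2R$.

**Part III: The mean telescopes.** Fix $G$ and $v\in\mathcal V$. In computing the conditional mean of $\sum_jD(x_j,b_j)$ given $\mathcal E$, we may replace every $N_j$ by $N_1$. The sum then becomes a Riemann sum with step $v_1R/s$ over $[x_1,x_1+v_1R]$.

By (18), $D(\cdot,b_1)$ is $CR/d$-Lipschitz on this interval. The sum is therefore
$$\frac s{v_1R}\int_{x_1}^{x_1+v_1R}D(x,b_1)\,dx+O(R^2/d).$$
The integral is an average of $\ell$ over radii at least $3R/4$, minus an average over radii at most $2t$. By (18) and (19), it is at least
$$(q-1)\log(3s^{1/8}/4)-3t^2\ge(q\log s)/10.$$
So the conditional mean is at least $0.08\,sd\log s-Cd\sqrt s$.

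**Part IV: Uniform control of the fluctuations.** For $d'\in\{0,d\}$ put
$$\rho_j(v)=\{(\langle t_je_1+N_j,v\rangle+d')^2+b_j\}^{1/2}.$$
With expectations conditional on $\mathcal E$, define
$$Z_{d'}=\sup_{v\in\mathcal V,\ 0\le a\le2R}\Big|\sum_j\big\{(\rho_j(v)-a)_+-\mathbb E(\rho_j(v)-a)_+\big\}\Big|.$$
Symmetrize, and apply (F3) to the positive part. The terms $a\sum\sigma_j$ and $\sum\sigma_j\rho_j(0)$ contribute at most $CR\sqrt s$. Apply (F3) again to $\rho_j(v)-\rho_j(0)$, which is a 1-Lipschitz function of $\langle t_je_1+N_j,v\rangle$. We obtain
$$\mathbb EZ_{d'}\le CR\sqrt s+C\,\mathbb E\Big|\sum_j\sigma_j(t_je_1+N_j)\Big|\le CR\sqrt s.$$

For $\rho\le2R$ we have $\ell(\rho)=\ell(0)+\int_0^{2R}(\rho-a)_+\ell''(a)\,da$. By (18), for all $G$ and $v$ at once, $\sum_jD(x_j,b_j)$ differs from its conditional mean by at most
$$\frac{8R}d(Z_0+Z_d)=O_P(\sqrt sR^2/d)=O_P(sd).$$

Finally, $n_j^2\sim\chi^2_{q-1}$. By Chebyshev's inequality, with probability at least $1-2/q$,
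$$\sum_j\frac{n_j^2}{t_j}\le2q\sum_j\frac1{t_j}\le2q\Big\{\frac1t+\frac sR\log\Big(1+\frac Rt\Big)\Big\}\le\frac{sd\log s}2.$$

Sum (20) over $j$. With probability tending to one, for all $G$ and $Q$,
$$\sum_j\langle\nabla\ell(z_j),e\rangle\ge\{0.08-9\delta-o(1)\}\,sd\log s\ge0.04\,sd\log s.$$
Thus $|\mathcal D|\ge c\sqrt q\,s^{3/8}\log s-t/2\ge12t$. Also $|z_1|+\alpha\le2t$ and $\alpha t\to0$. Lemma 3(b) with $r=2t$ gives (6). ∎

### Proof of Theorem 3

Put $\kappa=n\tau$. Since $\alpha\to0$, condition (8) forces $\kappa\to0$. The lower bound on $w(G)$ in Lemma 4(c) then gives $L\gtrsim\log p$.

Condition (3) holds with a possibly smaller $u$. If $L\le C'\log p$, this follows from (8). If $L>C'\log p$ with $C'$ large, it follows from the upper bound in Lemma 4(c) and $\alpha\ge p^{-C}$. By Lemma 4(b), the density condition of Lemma 1 holds as well.

**Part I: Sufficiency.** By Lemma 4(b), condition (4) holds with $\omega_j=Cq/t_j^2$, so $\Omega\Theta_0=CF$. The same lemma gives $\psi(2t_j)\le C(L+q\log n)$. It also shows that $\psi(t_j/2)/t_j^2$ is below any given positive constant once $M$ is large, because $q\lesssim L$. Theorem 1 now applies.

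**Part II: Necessity.** Choose unit vectors $v$ and $(y_j)$ with $\langle F_j,v\rangle=\|F\|y_j$, and use Design B. By Lemma 1 we may assume $\|Q-I\|\le1/2$.

With probability tending to one, $|N_j|\le t_j/2$ for all $j$. Then $t_j/4\le|z_j|\le3t_j$. Lemma 4 gives $\nabla\ell(z_j)=k_jz_j$ with $cq/t_j^2\le k_j\le Cq/t_j^2$. Since $c_jy_j\ge0$, the Cauchy–Schwarz inequality yields
$$\langle\mathcal D,vQ^{-1}\rangle\ge c\|F\|\sum_jc_jy_j-|\langle N_*,v\rangle|-C\Big\{\sum_j\frac{q^2}{t_j^4}\langle N_j,v\rangle^2\Big\}^{1/2}.$$

The last square root is a 1-Lipschitz function of the noise. Its mean is at most
$$\|F\|_F/t_{\min}\le\sqrt q\|F\|/t_{\min}\le C\|F\|/\sqrt M.$$
By (F2), with probability tending to one, the two subtracted terms total at most $C\|F\|/\sqrt M+C\sqrt L\le C\|F\|/\sqrt M$. For large $M$ we conclude that $|\mathcal D|\ge f:=c'\|F\|$, uniformly in $Q$, where $c'$ does not depend on $M$.

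Lemma 3(a) and Lemma 4(c) now give
$$\Pi(|\theta_{j^*}|\le f/8\mid Y,\Sigma)\le\sup_{\rho\ge f}e^{f\rho/8-\rho^2/4+CL}\le e^{CL-f^2/8}\to0.$$

For the last assertion, take $j$ with $t_j=t_{\min}$. Given $Y$, $\Sigma$, $\xi_j$ and $\theta_{j^*}$, the row $\theta_j$ has law $\mathcal N_q(k(z_j-c_j\theta_{j^*}),kI)$ for some $k\in[0,1]$. So, with posterior probability tending to one,
$$|\theta_j|\le4t_{\min}+|\theta_{j^*}|/\sqrt2<|\theta_{j^*}|.\qquad∎$$

### Proof of Theorem 4

Take $s$ to be a power of four as before, and use Design A. Let $\theta_{0j}=te_1$ for all $j\in S_0$, where $t^2=c_0q\sqrt s$. Choose $\delta_0$ so that $\|Q-I\|\le1/4$.

Since $t^2\succ q+\log s$, all $|N_j|$ and $|N_*|$ are at most $t/4$ with probability tending to one. Then $2\sqrt q\le|z_j|\le2t-\alpha$. The condition $w(G)\le w_n$ forces $n\tau\to0$ uniformly, because $\alpha\to0$. Lemma 4(a) therefore gives $\nabla\ell(z_j)=k_jz_j$ with $k_j\ge cq/t^2$. Hence
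$$\langle\mathcal D,e_1Q^{-1}\rangle\ge c\sqrt s\,q/t-t/4=(c/c_0-1/4)\,t.$$
For small $c_0$ this implies $|\mathcal D|\ge12t$. Since $\alpha t\to0$, Lemma 3(b) applies with $r=2t$. ∎

### Proof of Corollary 1

**Part I: Upper bounds.** For (a), let $\hat S$ minimize $\|(I-H_S)Y\|_F^2+3C_1|S|\log p$ over $|S|\le s$, in the original coordinates. By (F1) and a union bound, the following holds for a large $C_1$ with probability tending to one. For every $S$, the images of the noise under $H_{S\cup S_0}-H_S$ and $H_{S\cup S_0}-H_{S_0}$ have squared norm at most $C_1|S\triangle S_0|\log p$. The criterion at $S$ then exceeds that at $S_0$ by at least
$$|S_0\setminus S|\,(\lambda_0b_1t_{\min}^2/2-5C_1\log p)+|S\setminus S_0|\,C_1\log p.$$
This is positive for $S\ne S_0$ when $t_{\min}^2\ge C\log p$.

For (b), take $G=(1-p^{-2})G_0+p^{-2}G_1$. Here $G_0$ is uniform on $\{|x|\le\alpha\}$, and $G_1$ has density
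$$\Gamma\big(\tfrac{q+1}2\big)\,\pi^{-(q+1)/2}\beta^{-q}(1+|x|^2/\beta^2)^{-(q+1)/2},\qquad\beta^2=C_2sq.$$
Condition (3) holds with $L=\log p$, and (4) holds with $\omega_j=16(q+1)/(\beta^2+t_j^2)$. Thus $\|\Omega\Theta_0\|^2\le256q/C_2$. By Stirling's formula, for $t>\alpha$,
$$\psi(t)\le2\log p+\tfrac q2\log(C_2s)+Cq+q\log(1+t^2/\beta^2).$$
The last term is at most $t^2/C_2$, and it is $O(q\log n)$ at $t=2t_j$. Choose $C_2$ large. Theorem 1 then applies whenever $t_{\min}^2\ge C(\log p+q\log s)$.

For (c), take $L=C\log p+q\sqrt s$ with $C$ large. Then (8) holds by Lemma 4(c), and $sL\prec n$. If $t_{\min}^2\ge ML$, then $\|F\|^2\le sq^2/(ML)\le L/M$, so Theorem 3(i) applies.

For (d), we have $L\simeq\log p$. Apply Theorem 3(i) with $\|F\|^2\le sq^2/t_{\min}^2$.

**Part II: Lower bounds.** Fix an admissible design, and compare $p$ hypotheses that each have one nonzero row, of standardized length $t$. Their pairwise Kullback–Leibler divergences are at most $2t^2$. By Fano's inequality, every successful level satisfies $\rho_n\gtrsim\log p$. This proves (a). It applies to priors too, through the posterior mode of $S_n$.

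Now suppose that a successful level has $\rho_n/\rho_n^*\to0$ along a subsequence. Along it, the second term of $\rho_n^*$ is $\succ\rho_n+\log p$.

* In (b), $q\log s\succ\log p$ forces $q,s\to\infty$, and Theorem 2 gives a contradiction.
* In (c), $q\sqrt s\succ\log p$ forces $s\to\infty$, and Theorem 4 gives a contradiction.
* In (d), take $s$ equal rows with $t_j^2=\max(\rho_n,ML)$. Then $\|F\|^2=sq^2/t_j^2\succ L$, and Theorem 3(ii) gives a contradiction. ∎

### Lemmas

**Lemma 1.** *Let Assumptions 1–3 and (3) hold, with $L\gtrsim\log p$, $sL\prec n$ and $t_{\min}\ge4$. Suppose that $G$ has a density of at least $e^{-C(L+q\log n)}$ on each set $\{t_j/2\le|x|\le2t_j\}$, $j\in S_0$. Then, for every $\delta>0$,*
$$\Pi(|S_n|\le\bar p/2,\ \|Q-I\|\le\delta\mid Y)\to1\quad\text{in probability}.$$

*Proof.* We follow the prior mass and testing argument of Ghosal et al. (2000), in the form used by Song and Liang (2017) and Zhang and Ghosh (2019). Put $r_n=sL+n\epsilon_n^2$. Then $r_n\prec\bar pL$ and $r_n\prec n$.

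Let $\mathcal K$ be the set of parameters with the following properties:

* every entry of $\Sigma^{-1}-I$ is at most $1/(qn)$ in absolute value;
* $|\theta_j-\theta_{0j}Q|\le1/s$ for $j\in S_0$;
* $|\theta_j|\le\alpha$ for $j\notin S_0$.

The Wishart density of $\Sigma^{-1}$ is at least $e^{-Cq^2\log(2q)}$ on this box. Each ball of radius $1/s$ contains a cube of side $2/(s\sqrt q)$, and $\{1-w(G)\}^p\to1$. Hence $\Pi(\mathcal K)\ge e^{-Cr_n}$.

On $\mathcal K$, the Kullback–Leibler divergence from the true density $f_0$ to $f_{B,\Sigma}$ is at most $(1+p\alpha)^2/2+1\lesssim r_n$. The mean of $\{\log(f_0/f_{B,\Sigma})\}_+$ exceeds this divergence by at most one. By Jensen's and Markov's inequalities,
$$\int(f_{B,\Sigma}/f_0)\,d\Pi\ge e^{-O_P(r_n)}.\tag{21}$$
Also $\Pi(|S_n|>\bar p/2)\le\{p\,w(G)\}^{\bar p/2}\le e^{-uL\bar p/2}$. By Fubini's theorem and (21), the posterior probability of this set tends to zero.

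Take $\delta\le1/2$. Let $\mathcal A$ be the event that the singular values of $(I-H_S)Y/\sqrt n$ lie in $[1-\delta,1+\delta]$ for every $S\supseteq S_0$ with $|S|\le\bar p$. By (F1) and $\bar p\log p\prec n$, its true probability tends to one.

Consider a parameter with $|S_n|\le\bar p/2$, and put $S=S_n\cup S_0$. Under this parameter, $(I-H_S)YQ$ differs from $(I-H_S)\varepsilon$ by a matrix of norm at most $p\alpha\prec\sqrt n$. So the singular values of $(I-H_S)YQ/\sqrt n$ lie in $[1-\delta,1+\delta]$ with probability at least $1-2e^{-c\delta^2n}$. Together with $\mathcal A$, this forces $\|Q-I\|\le4\delta$.

Thus $P_{B,\Sigma}(\mathcal A)\le2e^{-c\delta^2n}$ whenever $|S_n|\le\bar p/2$ and $\|Q-I\|>4\delta$. Fubini's theorem and (21) finish the proof, since $\delta$ is arbitrary. ∎

**Lemma 2.** *If a random matrix $U$ with $q$ columns has a $\lambda$-log-concave law, then for any diagonal $\Omega$,*
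$$\mathbb E\|\Omega(U-\mathbb EU)\|\le C\lambda^{-1/2}(\|\Omega\|_F+\sqrt q\,\|\Omega\|).$$

*Proof.* For a unit vector $v$, the function $|\Omega(U-\mathbb EU)v^T|$ is $\|\Omega\|$-Lipschitz. By the variance bound in (F2), its mean is at most $\|\Omega\|_F/\sqrt\lambda$. The spectral norm is at most twice the maximum over a $1/2$-net of the sphere, which can be chosen with at most $5^q$ points. The exponential bound in (F2) controls this maximum. ∎

**Lemma 3.** *Use Design A or B, and let $G$ be spherically symmetric.*

*(a) For every $r>0$,*
$$\Pi(|\theta_{j^*}|\le r\mid Y,\Sigma)\le\sup_{\rho\ge|\mathcal D|}e^{r\rho}/\Lambda(\rho).$$

*(b) Let $w(G)\le w\le1/4$ and $\alpha\le1/2$. Suppose that $r\ge|z_j|+\alpha$ for some $j\in S_0$, that $4\alpha r\le\log(1/w)$, and that $|\mathcal D|\ge6r$. Then $\Pi(S_n=S_0\mid Y,\Sigma)\le2\sqrt w$.*

*Proof.* Given $\Sigma$, the rows in $S_0\cup\{j^*\}$ are independent of the other rows under the posterior. Write $\gamma=\theta_{j^*}$. Given $\gamma$, the rows in $S_0$ are independent, with laws proportional to $e^{\langle z_j-c_j\gamma,x\rangle-|x|^2/2}G(dx)$. Integrating them out shows that the posterior of $\gamma$ is proportional to $e^{\Psi(\gamma)-|\gamma|^2/2}G(d\gamma)$, where
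$$\Psi(\gamma)=\Big\langle N_*Q+\sum_jc_jz_j,\ \gamma\Big\rangle+\sum_j\varphi(z_j-c_j\gamma).$$
This function is convex, and $\nabla\Psi(0)=\mathcal D$.

(a) Let $\gamma_1$ maximize $\Psi$ on $\{|\gamma|\le r\}$, and put $v=\nabla\Psi(\gamma_1)$. By convexity,
$$r|v|\ge\langle v,\gamma_1\rangle\ge\Psi(\gamma_1)-\Psi(0)\ge r|\mathcal D|.$$
Moreover, $\Psi(\gamma)\ge\Psi(\gamma_1)+\langle v,\gamma\rangle-r|v|$ for all $\gamma$. So the total unnormalized mass is at least $e^{\Psi(\gamma_1)-r|v|}\Lambda(v)$. The mass of the ball is at most $e^{\Psi(\gamma_1)}$. This proves (a).

(b) Let $\Lambda_1$ be the part of the integral $\Lambda$ taken over $\{|x|>\alpha\}$. It is radial, nondecreasing and log-convex. We have $\Lambda_1(0)\le w$ and $\Lambda\ge\Lambda(0)\ge1/2$.

Suppose first that $\Lambda_1(r)\le\sqrt w$. Given any $\gamma$ with $|\gamma|\le\alpha$, row $j$ is selected with probability
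$$\Lambda_1(z_j-c_j\gamma)/\Lambda(z_j-c_j\gamma)\le2\sqrt w,$$
and the claim follows.

Suppose instead that $\Lambda_1(r)>\sqrt w$. By log-convexity, $\Lambda(\rho)\ge\Lambda_1(\rho)\ge w^{1-\rho/(2r)}$ for $\rho\ge r$. Also $e^{\alpha\rho}\le w^{-\rho/(4r)}$. Part (a), with radius $\alpha$, gives
$$\Pi(j^*\notin S_n\mid Y,\Sigma)\le\sup_{\rho\ge6r}w^{\rho/(4r)-1}=\sqrt w.\qquad∎$$

**Lemma 4.** *Let $G$ be the mixture of $\mathcal N_q(0,\kappa\xi I)$ over $\xi\sim\pi$, with density $e^{-\psi}$, and let $L=\log(1/\kappa)$. The following hold for all small enough $\kappa$, with constants depending only on $\pi$.*

*(a) If $t^2\ge4q$, then $\ell'(t)\ge cq/t$.*

*(b) If $t^2\ge C(L+q)$, then*
$$\ell'(t)\le Cq/t,\quad0\le\psi'(t)\le Cq/t,\quad\psi''(t)\ge-Cq/t^2,\quad\psi(t)\le C\{L+q\log(t^2/q)\}.$$

*(c) We have $\Lambda(t)\ge e^{t^2/4-C(L+q)}$ for all $t$. If $\alpha\le1/2$, then $e^{-CL}\le w(G)\le C(q\kappa/\alpha^2)^c$.*

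*Proof.* For $b\in\{0,1\}$, let $v=b+\kappa\xi$ have density $f$. Reweight its law by $v^{-q/2}e^{-t^2/(2v)}$. Write $Z_t$ for the total mass and $\mathbb E_t$ for expectation after normalizing. Differentiation gives
$$\ell'(t)=t\,\mathbb E_t(1/v)\quad\text{for }b=1.$$
For $b=0$ it gives
$$e^{-\psi(t)}=(2\pi)^{-q/2}Z_t,\qquad\psi'(t)=t\,\mathbb E_t(1/v),\qquad\psi''(t)=\mathbb E_t(1/v)-t^2\operatorname{Var}_t(1/v).$$

Put $d=t^2/q\ge4$ and $y=d/v$. On $\{v\ge2\}$, the unnormalized density of $y$ is
$$d^{1-q/2}e^{-q/2}f(d)\,(ye^{1-y})^{q/2}\,\frac{f(d/y)}{y^2f(d)},\qquad0<y\le d/2.$$
By (F5), the last factor is at most $C(y^{a/2-1}+y^{2a-1})$, and it is at least $c$ on $[1,2]$.

For fixed $\beta>-1$, Stirling's formula and the moments of the gamma law give, uniformly in $q\ge1$,
$$\int_0^\infty y^\beta(ye^{1-y})^{q/2}dy\le Cq^{-1/2},\qquad\int_0^\infty(y-1)^2y^\beta(ye^{1-y})^{q/2}dy\le Cq^{-3/2}.$$
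On the other hand, $(ye^{1-y})^{q/2}\ge e^{-1/4}$ on $[1,1+q^{-1/2}]$. It follows that
$$P_t(y\ge1\mid v\ge2)\ge c,\qquad\mathbb E_t\{(y-1)^2\mid v\ge2\}\le C/q.$$
Since $y\ge2$ on $\{v<2\}$, we get $\mathbb E_ty\ge c$. This proves (a).

By (F5), $f(d)\ge c\kappa^{2a}d^{-1-2a}$. Hence $Z_t\ge e^{-C(L+q\log d)}$, which gives the bound on $\psi$. If $t^2\ge2(q+4)$, then $v^{-2-q/2}e^{-t^2/(2v)}$ increases on $(0,2]$. The unnormalized integral of $y^2$ over $\{v<2\}$ is then at most $d^2e^{-t^2/4}$. This is at most $Z_t/q$ once $t^2\ge C(L+q)$. Therefore $\mathbb E_t(y-1)^2\le C/q$, and so
$$\mathbb E_t(1/v)\le Cq/t^2,\qquad t^2\operatorname{Var}_t(1/v)\le Cq/t^2.$$
This proves (b).

For (c), (F5) gives $P(1\le\kappa\xi\le3)\ge e^{-CL}$. Restricting to this event yields the lower bound on $w(G)$. It also yields the lower bound on
$$\Lambda(t)=\mathbb E\Big[(1+\kappa\xi)^{-q/2}\exp\Big\{\frac{t^2\kappa\xi}{2(1+\kappa\xi)}\Big\}\Big].$$
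The upper bound on $w(G)$ is Markov's inequality for $|x|^{2c}$ with $c=\min(a,1)/2$, since $\mathbb E\xi^c<\infty$. ∎
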